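# Sharp Error Criteria for the Diagonal Proximal Method in Tame Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper closed weakly convex function on $\mathbb R^d$ which is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We study bounded proximal sequences, with step sizes in a suitable compact interval, whose $n$-th step is taken at graph distance at most $\delta_n$ from $\partial f$. When $f$ is convex, $\sum\delta_n<\infty$ is known to imply convergence. We show that this implication fails for a polynomial in three variables restricted to a cube. Convergence does hold if, in addition, $\sum n^\beta\delta_n^2<\infty$ for every $\beta<1$, although the sequence may then have infinite length. No single $\beta<1$ is enough. We also determine exactly which criteria of the forms $\sum n^\beta\delta_n^p<\infty$ and $\sum\varphi(\delta_n)<\infty$, with $\varphi$ nondecreasing and $\varphi(0)=0$, guarantee convergence on this class of functions.

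*Keywords:* Diagonal proximal method, error criterion, Fejér monotonicity, Łojasiewicz inequality, stratification, weak convexity.

*2020 Mathematics Subject Classification:* 65K10, 90C26, 49J52, 14P10.

## 1. Introduction

Let $f$ be a function to be minimized, and let $\{x_n\}$ be generated by taking, at stage $n$, one proximal step for an approximation $f^n$ of $f$. Lemaire [11, Example 5.9] proved that for convex functions on a Hilbert space, with $f$ well posed, this diagonal process converges in norm provided that

$$\sum_n \operatorname{haus}_\rho(\partial f^n,\partial f)<+\infty\quad\text{for all }\rho>0. \tag{1}$$

This is the diagonal form of Rockafellar's summability criterion [15]. Convexity enters through quasi Fejér monotonicity: an error, once made, is never amplified.

In finite dimension, the exact method does not need convexity. Łojasiewicz's theorem on analytic gradient flows [13] has a proximal counterpart, due to Attouch and Bolte [1], which covers semialgebraic functions. We ask whether (1) remains sufficient in that setting and, if not, what should replace it.

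The earlier results known to us are of two kinds. Those of [2] and [7] allow errors but require the objective to decrease at each step, which (1) does not ensure. The others allow increases but ask for faster decay of the errors. Their prototype, due to Huang and Takáč [9] and Chill and Jendoubi [4] in continuous time, reads

$$\sum_{k\ge n}\delta_k^2=O(n^{-1-\eta})\quad\text{for some }\eta>0, \tag{2}$$

where $\delta_k$ is the size of the $k$-th error. See [8] and [14] for discrete schemes and more general frameworks. These arguments bound the length of the trajectory, and they leave open what happens between summability and (2).

We prove two main results. Both concern bounded sequences in $\mathbb R^d$, with the tame weakly convex functions and the step sizes specified in Section 2.

The first is a convergence theorem. For summable errors, (2) can be relaxed to

$$\sum_{k\ge n}\delta_k^2=O(n^{-1+\eta})\quad\text{for every }\eta>0. \tag{3}$$

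Under (3) the length may be infinite, so a different argument is needed. In place of Fejér monotonicity we use Lipschitz maps, arbitrarily close to the identity, which send the sequence to one of finite length.

The second is that summability alone is not enough, and that (3) for one fixed $\eta>0$ is not enough either. The counterexamples are explicit polynomials in three variables, restricted to a cube, with linear perturbations as the $f^n$. They satisfy every hypothesis of Lemaire's result except convexity. They also show that Łojasiewicz's theorem is not stable under integrable forcing.

Together with a second family of examples, these results give exact thresholds. For instance, $\sum n^\beta\delta_n<\infty$ guarantees convergence on the whole class if and only if $\beta\ge 1/2$, and $\sum\delta_n^p<\infty$ does so for no $p>0$.

Section 2 gives the definitions and the facts borrowed from tame geometry. Section 3 proves the convergence theorem, and Section 4 constructs the divergent sequences. Section 5 derives the necessary and sufficient criteria.

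## 2. Notations and definitions

The space $\mathbb R^d$ carries its Euclidean norm, and $\mathbb R^d\times\mathbb R^d$ the maximum of the two norms. Operators are identified with their graphs. As in [11],

$$e_\rho(C,D):=\sup\{d(x,D):x\in C,\ \|x\|\le\rho\},\qquad \operatorname{haus}_\rho(C,D):=\max\{e_\rho(C,D),e_\rho(D,C)\},$$

and $\psi_C$ is the indicator function of $C$.

We fix a polynomially bounded o-minimal structure on the real field [5], and call its sets and maps *tame*. The reader may take "tame" to mean semialgebraic. The globally subanalytic structure, which contains all analytic functions restricted to cubes, is another choice.

A proper closed function $f$ is *$\sigma$-weakly convex* if $f+\frac\sigma2\|\cdot\|^2$ is convex. Then $x^\star\in\partial f(x)$ means that

$$f(y)\ge f(x)+\langle x^\star,y-x\rangle-\tfrac\sigma2\|y-x\|^2\quad\text{for all }y. \tag{4}$$

This subdifferential coincides with the Fréchet one and has a closed graph. Also, $f$ is bounded below on bounded sets.

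**Definition 2.1.** Let $f$ be $\sigma$-weakly convex and let $\delta=\{\delta_n\}$ be nonnegative. A sequence $\{x_n\}$ is *$\delta$-proximal* for $f$ if there are step sizes $0<\underline\lambda\le\lambda_n\le\overline\lambda$, with $\sigma\overline\lambda<2$, such that

$$d\Big(\Big(x_n,\frac{x_{n-1}-x_n}{\lambda_n}\Big),\partial f\Big)\le\delta_n,\qquad n=1,2,\dots$$

**Example 2.2.** With such step sizes, the following sequences are $\delta$-proximal.

(i) *Diagonal prox.* If $\{x_n\}$ is bounded and $(x_{n-1}-x_n)/\lambda_n\in\partial f^n(x_n)$, take $\delta_n=e_\rho(\partial f^n,\partial f)$ with $\rho$ large. The $f^n$ need not be tame.

(ii) *Approximate prox.* If $\sigma\overline\lambda<1$ and $\|x_n-\operatorname{prox}_{\lambda_nf}x_{n-1}\|\le\epsilon_n$, take $\delta_n=\max\{1,1/\underline\lambda\}\,\epsilon_n$.

(iii) *Approximate gradient.* Let $g$ be tame with $L$-Lipschitz gradient, and let $\lambda L<1$. The function $f(y):=\max_x\{g(x)-\|x-y\|^2/2\lambda\}$ is tame and $1/\lambda$-weakly convex, and $\nabla g(x)\in\partial f(x-\lambda\nabla g(x))$. Hence a sequence with $\|x_n-x_{n-1}+\lambda\nabla g(x_{n-1})\|\le\epsilon_n$ is $\delta$-proximal for $f$, with $\delta_n=\max\{1,1/\lambda\}\,\epsilon_n$.

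We use three known facts.

**(F1) Power bound** [5]. Let $g,h\ge0$ be tame functions on the same set, with $h$ bounded. If $g(p_k)\to0$ always implies $h(p_k)\to0$, then $h\le Cg^a$ for some $C,a>0$. Indeed, $\sup\{h:g\le t\}$ is a tame function of $t$ tending to $0$, so it is bounded by a positive power of $t$ near $0$.

**(F2) Gradient inequality** [3]. Let $f$ be tame and weakly convex, and let $\rho>0$. There is $r>0$ such that $\|x^\star\|\ge|f(x)|$ whenever $x^\star\in\partial f(x)$, $\|x\|\le\rho$ and $|f(x)|\le r$. This is a weak form of the nonsmooth Łojasiewicz inequality.

**(F3) Thom stratification** [12]. Let $g$ be continuous and tame on a compact tame set $D$. Then $D$ has a finite partition into tame $C^2$ submanifolds, called strata, with the following properties.

- The set $g^{-1}(0)$ is a union of strata.
- For each stratum $M$, the set $\overline M\setminus M$ is a union of strata of lower dimension, and $g|_M$ is $C^2$ of constant rank.
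- The map defined by $N(x):=(\ker d(g|_M)(x))^\perp$ for $x\in M$ has a closed graph over $D$.

The last property is Thom's condition $(a_g)$. On $g^{-1}(0)$, the space $N(x)$ is simply the normal space to the stratum through $x$.

## 3. Stationarity estimate and convergence

Throughout this section $f$ is tame and $\sigma$-weakly convex.

### 3.1. Stationarity estimate

The distribution of the errors in time will be measured, for integers $T\ge1$, by

$$\Theta(T):=\sum_{j\ge0}\min\Big\{1,\ T\sum_{jT<n\le(j+1)T}\delta_n^2\Big\}.$$

Given a $\delta$-proximal sequence $\{x_n\}$, choose $(y_n,y_n^\star)\in\partial f$ within distance $\delta_n$ of $(x_n,(x_{n-1}-x_n)/\lambda_n)$. For $n\ge2$,

$$y_{n-1}=y_n+\lambda_ny_n^\star+\xi_n,\qquad \|\xi_n\|\le\delta_{n-1}+(1+\overline\lambda)\delta_n. \tag{5}$$

**Proposition 3.1.** *If $\{x_n\}$ is bounded and $\sum\delta_n^2<\infty$, then $f(y_n)$ converges, $y_n^\star\to0$, and there is a constant $C$ such that*

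$$\#\{n:\|y_n^\star\|\ge1/T\}\le C\,T\,(1+\Theta(T))\quad\text{for all }T\ge1.$$

*Proof.* By (4) and (5),

$$f(y_{n-1})-f(y_n)\ge\lambda_n\big(1-\tfrac{\sigma\lambda_n}2\big)\|y_n^\star\|^2+(1-\sigma\lambda_n)\langle y_n^\star,\xi_n\rangle-\tfrac\sigma2\|\xi_n\|^2.$$

By Young's inequality, the right side is at least $c\|y_n^\star\|^2-\gamma(\delta_{n-1}^2+\delta_n^2)$ for some constants $c,\gamma>0$. With $F_n:=f(y_n)+\gamma\delta_n^2$ we obtain

$$F_{n-1}-F_n\ge c\|y_n^\star\|^2-2\gamma\delta_n^2. \tag{6}$$

Since $F_n$ is bounded below, it converges, and $\sum\|y_n^\star\|^2<\infty$. Subtracting a constant from $f$, we may assume that $f(y_n)\to0$. By (F2) there is $n_0$ such that

$$|f(y_n)|\le\|y_n^\star\|\le1\quad\text{for }n\ge n_0. \tag{7}$$

Call a block $(jT,(j+1)T]$ *heavy* if the sum of $\delta_n^2$ over it is at least $1/T$. There are at most $\Theta(T)$ heavy blocks, and they contain at most $T\Theta(T)$ indices. The other indices $n\ge n_0$ form at most $1+\Theta(T)$ intervals $J$. Setting $E_J:=\sum_{n\in J}\delta_n^2$, we have $\sum_JE_J\le\Theta(T)/T$.

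Fix $J$. As in [9], we absorb the errors into the objective. Put

$$h_n:=F_n-2\gamma\sum_{k\in J,\,k\le n}\delta_k^2\quad(n\in J),\qquad b:=\frac1T+4\gamma E_J.$$

Then $|h_n-f(y_n)|\le b/2$. By (6), $h_{n-1}-h_n\ge c\|y_n^\star\|^2$ when $n-1,n\in J$, so $h_n$ is nonincreasing.

The indices with $|h_n|\le b$ form an interval. Apart from its first index, the sum of $\|y_n^\star\|^2$ over it is at most $2b/c$. So at most $1+2bT^2/c$ of these indices satisfy $\|y_n^\star\|\ge1/T$.

For $i\ge0$, the indices with $2^ib<h_n\le2^{i+1}b$ also form an interval. On it, (7) gives $1\ge\|y_n^\star\|\ge2^{i-1}b$. If it is nonempty, its cardinality is therefore at most

$$1+\frac{2^ib}{c\,(2^{i-1}b)^2}\le\frac{2+4/c}{2^ib}\le(2+4/c)\,2^{-i}\,T.$$

The same bound holds with $-h_n$ in place of $h_n$.

Thus $J$ contributes $O(T+T^2E_J)$ indices to the count, with a constant independent of $J$ and $T$. Summing over $J$ gives the result. □

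### 3.2. A substitute for Fejér monotonicity

Fix $\rho>0$ and let

$$D:=\{x:\|x\|\le\rho,\ d(0,\partial f(x))\le1\},\qquad Z:=\{x\in D:f(x)=0\}.$$

The set $D$ is compact and tame, and $f$ is Lipschitz on $D$ by (4). Apply (F3) to $f|_D$. Testing (4) along curves in a stratum $M$ shows that every $x^\star\in\partial f(x)$ agrees with $d(f|_M)(x)$ on the tangent space. Hence

$$\partial f(x)\subset N(x)\quad\text{for }x\in D. \tag{8}$$

The next lemma is a tame Lipschitz relative of the approximation theorem of Drusvyatskiy and Larsson [6], which produces functions with gradients tangent to the strata. Lai and Song [10] use projections onto strata in a related way for the subgradient method.

**Lemma 3.2.** *For every $\epsilon>0$ there is a tame Lipschitz map $W:\mathbb R^d\to\mathbb R^d$ with $\|W(x)-x\|\le\epsilon$ for all $x$, such that*

$$\frac{W(x_i+t_ih_i)-W(x_i)}{t_i}\to0$$

*whenever $x_i\to p\in Z$, $t_i\to0^+$ and $h_i\to h\in N(p)$.*

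*Proof.* For $p\in Z$, let $P_p$ be the orthogonal projection onto $N(p)^\perp$. Let $Z_k$ be the union of the strata of $Z$ of dimension at most $k$, with $Z_{-1}=\emptyset$. These sets are closed. We construct one map $\Pi_k$ for each $k=0,\dots,d$ and then compose.

1. *Construction of $\Pi_k$.* If $M:=Z_k\setminus Z_{k-1}$ is empty, let $\Pi_k$ be the identity. Otherwise $M$ is a $C^2$ submanifold. Put $\mu(x):=\min\{1,d(x,Z_{k-1})\}$. Let $\Omega$ be the set of points $x$ near which the nearest point map $\pi$ onto $M$ is well defined and $C^1$, and at which

$$\|\pi'(x)-P_{\pi(x)}\|<\mu(x).$$

This set is open and tame, and it does not meet $Z_{k-1}$. It contains $M$, because $\pi'(p)=P_p$ for $p\in M$. Set

$$\tau(x):=\min\Big\{\frac\epsilon{d+1},\,d(x,\mathbb R^d\setminus\Omega)\Big\}.$$

On $\Omega$ define

$$\nu(x):=x-\pi(x),\qquad \zeta:=\min\{1,(2-\|\nu\|/\tau)^+\},\qquad \Phi:=\zeta\,\nu.$$

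Put $\Phi:=0$ outside $\Omega$, and $\Pi_k(x):=x-\Phi(x)$. Then $\|\Phi\|\le\tau$. The map $\Pi_k$ fixes every point of $Z_k$ and equals $\pi$ near each point of $M$.

2. *Lipschitz estimates.* The functions $\|\nu\|=d(\cdot,M)$ and $\tau$ are 1-Lipschitz, and $\zeta$ vanishes where $\|\nu\|\ge2\tau$. Hence $\|\nu\|\,\|\nabla\zeta\|\le6$ almost everywhere in $\Omega$. We have

$$\Phi'=\zeta\,(I-\pi')+\nu\,\nabla\zeta^{\mathsf T},\qquad P_{\pi(x)}\nu(x)=0.$$

Therefore, almost everywhere in $\Omega$,

$$\|\Phi'(x)\|\le8,\qquad\|P_{\pi(x)}\Phi'(x)\|\le\mu(x). \tag{9}$$

If a segment $[x,y]$ is not contained in $\Omega$, then $\|\Phi(x)-\Phi(y)\|\le\tau(x)+\tau(y)\le\|x-y\|$. So $\Phi$ is 8-Lipschitz on $\mathbb R^d$. Moreover $\Phi'=0$ almost everywhere outside $U:=\{x\in\Omega:\|\nu(x)\|\le2\tau(x)\}$.

Let $p\in Z_{k-1}$ and let $x\to p$ within $U$. Then $\pi(x)\to p$, since $\tau(x)\le\|x-p\|$. The graph of $N$ being closed, $\|P_p(I-P_{\pi(x)})\|\to0$. By (9), outside a null set,

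$$\|P_p\Phi'(x)\|\le\mu(x)+8\,\|P_p(I-P_{\pi(x)})\|\to0.$$

Consequently the Lipschitz constant of $P_p\Phi$ on a ball centred at $p$ tends to $0$ with the radius.

3. *Composition.* Suppose that $x_i\to p\in Z_k$, $t_i\to0^+$ and $h_i\to h\in N(p)$. Write

$$\Pi_k(x_i+t_ih_i)=\Pi_k(x_i)+t_ih_i'.$$

Then $\Pi_k(x_i)\to p$ and $\{h_i'\}$ is bounded. If $p\in M$, then $h_i'\to P_ph=0$. If $p\in Z_{k-1}$, step 2 gives $P_ph_i'\to0$, so every cluster point of $\{h_i'\}$ lies in $N(p)$.

Let $W:=\Pi_0\circ\Pi_1\circ\dots\circ\Pi_d$. It is tame and Lipschitz, and it moves points by at most $\epsilon$. Let $p\in Z_j\setminus Z_{j-1}$. Along subsequences, the maps $\Pi_d,\dots,\Pi_{j+1}$ keep the base points converging to $p$ and the directions converging to an element of $N(p)$. The map $\Pi_j$ then makes the directions tend to $0$. The remaining maps preserve this, being Lipschitz. The argument applies to every subsequence, which proves the lemma. □

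**Proposition 3.3.** *Let $r$ be as in (F2) and $W$ as in Lemma 3.2. There are $C,a>0$ such that*

$$\|W(x+\lambda x^\star)-W(x)\|\le C\,\|x^\star\|^{1+a}$$

*whenever $x^\star\in\partial f(x)$, $\|x\|\le\rho$, $\|x^\star\|\le1$, $|f(x)|\le r$ and $0<\lambda\le\overline\lambda$.*

*Proof.* On the tame set of such triples $(x,x^\star,\lambda)$ with $x^\star\ne0$, consider the bounded tame function

$$H:=\frac{\|W(x+\lambda x^\star)-W(x)\|}{\lambda\|x^\star\|}.$$

Take a sequence of triples with $x_i^\star\to0$. By (F2), $f(x_i)\to0$. Every subsequence has a further subsequence along which $x_i\to p\in Z$ and $x_i^\star/\|x_i^\star\|\to h$. By (8) and the closedness of the graph of $N$, we have $h\in N(p)$. Lemma 3.2 shows that $H\to0$. Now apply (F1) to $\|x^\star\|$ and $H$. □

### 3.3. Convergence

**Theorem 3.4.** *Assume that $\sum\delta_n<\infty$ and that $\Theta(T)=O(T^\eta)$ for every $\eta>0$. Then every bounded $\delta$-proximal sequence for a tame weakly convex function $f$ converges to a point $x_\infty$ with $0\in\partial f(x_\infty)$.*

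*Proof.* Take $(y_n,y_n^\star)$ as in (5). By Proposition 3.1 we may assume that $f(y_n)\to0$. The same proposition gives $\#\{n:\|y_n^\star\|\ge2^{-i}\}=O(2^{i(1+\eta)})$ for every $\eta>0$. Therefore

$$\sum_n\|y_n^\star\|^{1+a}<\infty\quad\text{for every }a>0.$$

Let $\rho$ bound $\{y_n\}$, fix $\epsilon>0$, and take $W$ from Lemma 3.2, with Lipschitz constant $L$. By (5) and Proposition 3.3, for large $n$,

$$\|W(y_{n-1})-W(y_n)\|\le L\|\xi_n\|+C\|y_n^\star\|^{1+a}.$$

The right side is summable, so $W(y_n)$ converges. Hence $\limsup_{n,k\to\infty}\|y_n-y_k\|\le2\epsilon$. Since $\epsilon$ is arbitrary, $\{y_n\}$ converges, and $\{x_n\}$ has the same limit. The limit is critical because $y_n^\star\to0$ and $\partial f$ has a closed graph. □

**Corollary 3.5.** *The conclusion of Theorem 3.4 holds under each of the following conditions:*

(i) *$\sum\delta_n<\infty$ and (3) holds, which is the case if $\sum n^\beta\delta_n^2<\infty$ for every $\beta<1$;*

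(ii) *$\{\delta_n\}$ is summable and nonincreasing;*

(iii) *$\sum\delta_n^a<\infty$ for every $a>0$.*

*Proof.* For (i), use $\Theta(T)\le1+T\sum_{n>T}\delta_n^2$. In case (ii), $n\delta_n$ is bounded, so $\sum n\delta_n^2<\infty$ and (i) applies. For (iii), let $0<\eta\le1$. Since $\min\{1,s\}\le s^\eta$ and $s\mapsto s^\eta$ is subadditive, $\Theta(T)\le T^\eta\sum\delta_n^{2\eta}$. □

## 4. Divergence with summable errors

The examples have three variables $(u,w,z)$. A very small change of $u$ selects which of three potentials drives $(w,z)$. Alternating between two of them makes $w$ oscillate at a scale $t$ and moves $z$ by about $t^2$ per cycle, much as a commutator of vector fields does in control theory. The errors spent in one cycle add up to only $O(t^m)$, where $m$ is as large as we please.

### 4.1. Switching in the plane

Fix an integer $q\ge3$ and a step size $\lambda\in(0,1]$. The constants in $O(\cdot)$ and $\asymp$ below do not depend on the scale $t$. Put

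$$G_0(w,z):=-w^q,\qquad G_s(w,z):=(1+sz)\,w^q\quad(s=\pm1).$$

Let $w>0$ be small and $|z|\le1/2$. For $s\in\{0,\pm1\}$, an *$s$-step* from $(w,z)$ leads to the solution $(w',z')$ of

$$(w',z')+\lambda\nabla G_s(w',z')=(w,z)$$

in the closed ball of centre $(w,z)$ and radius $w/2$. This solution exists by the contraction principle, because on that ball $\|\nabla G_s\|=O(w^{q-1})$ and $\|\nabla^2G_s\|=O(w^{q-2})$. Explicitly,

$$\begin{aligned}
&w'-w=\lambda q\,w'^{\,q-1},&&z'=z&&(s=0),\\
&w-w'=\lambda q\,(1+sz')\,w'^{\,q-1},&&s(z-z')=\lambda w'^{\,q}&&(s=\pm1).
\end{aligned} \tag{10}$$

An *ascent* is a run of $0$-steps. A *descent* is a run of $s$-steps with a fixed $s=\pm1$. A *cycle at scale $t$* starts with $t/2\le w\le t$, ascends until $w\ge2t$, and then descends until $w\le t$.

**Lemma 4.1.** *Let $t>0$ be small, $t/2\le w\le t$ and $|z|\le1/4$. There is a succession of $O(t^{-2})$ cycles starting at $(w,z)$, called a crossing at scale $t$, such that:*

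(i) *each cycle has $O(t^{2-q})$ steps, and $t/2\le w\le3t$ throughout;*

(ii) *$|z|\le1/4$ throughout, and the last value of $z$ differs from the first by at least $1/8$.*

*The last descent can be prolonged until $w$ is as small as we wish, and (ii) remains true.*

*Proof.* Since $w/2\le w'\le3w/2$, a cycle keeps $w$ in $[t/2,3t]$. By (10), each step changes $w$ by an amount $\asymp t^{q-1}$. So the ascent and the descent each have $\asymp t^{2-q}$ steps. Each step of the descent decreases $sz$ by $\asymp t^q$, so one cycle decreases $sz$ by $\asymp t^2$.

Choose $s$ with $sz\ge0$ at the start, and repeat cycles until $sz\le-1/8$. This takes $O(t^{-2})$ cycles and ends with $sz\ge-1/8-O(t^2)$.

During a descent, (10) gives $0\le s(z-z')\le2w(w-w')$. A prolongation therefore decreases $sz$ by at most $2t^2$. Along it $w$ tends to $0$, since otherwise its decrements would be bounded away from $0$. □

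### 4.2. A polynomial counterexample

For an integer $m\ge3$, let

$$P_m(u,w,z):=-w^{5m}+4u^2w^{3m}-2u^4w^m+\tfrac12\,z\,(5u^3w^{2m}-3u^5),$$

and let $f:=P_m+\psi_{[-1,1]^3}$. This function is semialgebraic and $\sigma$-weakly convex for some $\sigma$. It is well posed in the sense of [11], being continuous on a compact domain. Fix $\lambda\in(0,1]$ with $\sigma\lambda<1$.

To any sequence $\{x_n\}$ in the open cube we attach its *errors*

$$\xi_n:=\frac{x_n-x_{n-1}}\lambda+\nabla P_m(x_n). \tag{11}$$

With $f^n:=f-\langle\xi_n,\cdot\rangle$ we then have

$$x_n=\operatorname{prox}_{\lambda f^n}x_{n-1},\qquad \operatorname{haus}_\rho(\partial f^n,\partial f)\le\|\xi_n\|\quad\text{for all }\rho.$$

In particular $\{x_n\}$ is $\delta$-proximal with $\delta_n=\|\xi_n\|$.

**Theorem 4.2.** *Let $\{\omega_n\}$ be positive and nondecreasing, with $\omega_n\le n^\beta$ for infinitely many $n$, where $\beta<1-\frac2{5m}$. There is a sequence $\{x_n\}$ in the open cube whose cluster points fill a nondegenerate segment, and whose errors satisfy*

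$$\sum\|\xi_n\|<\infty,\qquad\sum\omega_n\|\xi_n\|^2<\infty.$$

*In particular, for the polynomial $P_3$, of degree 15, the diagonal proximal method can diverge under (1).*

*Proof.* Put $q:=5m$. For $w>0$ and real $s$,

$$P_m(sw^m,w,z)=w^q\big(A(s)+zB(s)\big),$$

where $A(s)=-1+4s^2-2s^4$ and $B(s)=\frac12(5s^3-3s^5)$. Both $A'$ and $B'$ vanish at $0$ and $\pm1$. So on each of the three surfaces $\Sigma_s:=\{u=sw^m,\ w>0\}$, $s\in\{0,\pm1\}$, we have $\partial_uP_m=0$ and $P_m=G_s$. By the chain rule,

$$\nabla P_m=(0,\nabla G_s)\quad\text{on }\Sigma_s. \tag{12}$$

Let $|z|\le1/4$ and let $t$ be small. We build an *excursion*, which goes from $(0,0,z)$ to a point $(0,0,\tilde z)$ with $|\tilde z|\le1/4$ and $|\tilde z-z|\ge1/8$. It consists of three kinds of moves.

1. *Runs.* Take a crossing at scale $t$ starting at $(t,z)$, and lift each of its $s$-steps to $\Sigma_s$. By (12), the error of a lifted step is $((u_n-u_{n-1})/\lambda,0,0)$. Its norm is $O(t^{m-1}t^{q-1})$. There are $O(t^{-q})$ such steps.

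2. *Switches.* Between consecutive runs, keep $(w,z)$ fixed and move $u$ from one surface to the next in $\lceil t^{-3m}\rceil$ equal steps. After the last run, return to $\Sigma_0$ in the same way. These steps have length $O(t^{4m})$, and $\|\nabla P_m\|=O(t^{4m})$ when $|u|\le w^m$ and $0\le w\le3t$. So each error is $O(t^{4m})$. There are $O(t^{-3m-2})$ such steps.

3. *Entry and exit.* Before the crossing, move $w$ from $0$ to $t$ in $\lceil t^{2-q}\rceil$ equal steps, with $u=0$ and $z$ fixed. At the end, bring $w$ back to $0$ in the same way. Each error is $O(t^{q-1})$.

The contributions are bounded, up to constants, as follows.

| | number of steps | $\sum\Vert\xi_n\Vert$ | $\sum\Vert\xi_n\Vert^2$ |
|---|---|---|---|
| runs | $t^{-q}$ | $t^{m-2}$ | $t^{q+2m-4}$ |
| switches | $t^{-3m-2}$ | $t^{m-2}$ | $t^{q-2}$ |
| entry and exit | $t^{2-q}$ | $t$ | $t^{q}$ |

Since $m\ge3$, there is a constant $C$ such that an excursion has at most $Ct^{-q}$ steps and

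$$\sum\|\xi_n\|\le Ct,\qquad\sum\|\xi_n\|^2\le Ct^{q-2}. \tag{13}$$

Choose integers $n_i$ with $n_1$ large, $n_{i+1}\ge2n_i$ and $\omega_{n_i}\le n_i^\beta$. Put $t_i:=(2C/n_i)^{1/q}$. Start at the origin, and perform an excursion at scale $t_i$ within each time interval $(n_i/2,n_i]$. At all other times stay still. This costs no error, because $\nabla P_m$ vanishes on the $z$-axis. By (13),

$$\sum_n\|\xi_n\|\le C\sum_it_i<\infty,\qquad\sum_n\omega_n\|\xi_n\|^2=O\Big(\sum_in_i^{\beta-1+2/q}\Big)<\infty.$$

Finally, $(u_n,w_n)\to0$ and $x_n-x_{n-1}\to0$, while each excursion changes $z$ by at least $1/8$. So the cluster set is a nondegenerate segment of the $z$-axis. □

**Remark 4.3.** An excursion has length $O(t^{-1})$ and stays in a box on which $\|\nabla^2P_m\|=O(t^{3m})$. Hence the oscillations of $\nabla P_m$ on the segments $[x_{n-1},x_n]$ are summable. The same divergent sequence is therefore an explicit gradient sequence with summable errors. Likewise, its piecewise affine interpolation, with $x(\lambda n)=x_n$, is a bounded divergent solution of

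$$\dot x+\nabla P_m(x)=\xi,\qquad\xi\in L^1(0,\infty;\mathbb R^3).$$

### 4.3. Isolated errors

Let $\kappa$ be a semialgebraic $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $m\ge2$ and $w>0$ put

$$R_m(u,w,z):=w^{2m}\Big(-1+(2+z)\,\kappa(u/w^m)+(2-z)\,\kappa(-u/w^m)\Big),$$

and set $R_m:=0$ for $w=0$. Let $f$ equal $R_m$ on the box $[-1,1]\times[0,1]\times[-1,1]$ and $+\infty$ elsewhere.

The function $R_m$ is continuous on the box. Its second derivatives are bounded in the interior, because $\kappa'$ has compact support. So $f$ is semialgebraic and $\sigma$-weakly convex for some $\sigma$. Since $|R_m|=O(w^{2m})$, we have $0\in\partial f(0,0,z)$ for $|z|\le1$.

Fix $\lambda\in(0,1]$ with $\sigma\lambda<1$ and put $q:=2m$. Define errors by (11) with $R_m$ in place of $P_m$, taking the gradient to be $0$ on the $z$-axis. We have $\nabla R_m=(0,\nabla G_0)$ where $u=0$, and $\nabla R_m=(0,\nabla G_s)$ where $su\ge w^m$, $s=\pm1$.

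Lift a cycle at scale $t$ by taking $u=0$ during the ascent and $u=s(3t)^m$ during the descent and any prolongation of it. The error is then zero except at the steps where $u$ changes, and there it is $O(t^m)$.

**Theorem 4.4.** *In each of the following cases there are $m$ and a bounded divergent $\delta$-proximal sequence for the above $f$, with $\delta$ as stated.*

(i) *If $p>0$ and $\beta<p/2$, one can have $\sum n^\beta\delta_n^p<\infty$.*

(ii) *Let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\varphi(0)=0$. If, for some $a>0$, $\varphi(\tau)\le\tau^a$ for arbitrarily small $\tau>0$, one can have $\sum\varphi(\delta_n)<\infty$.*

*Proof.* In both cases we take $\delta_n=\|\xi_n\|$.

(i) We may assume that $\beta\ge0$. Choose $m$ with $m(p-2\beta)>2$. Perform successive lifted crossings at scales $t_i=2^{-i}$, $i\ge i_0$, with $i_0$ large. Prolong each last descent until $w\le t_{i+1}$, which takes $O(t_i^{2-q})$ further steps. The sequence diverges by Lemma 4.1(ii).

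The $i$-th crossing has $O(t_i^{-2})$ nonzero errors. They have size $O(t_i^m)$ and occur at times $O(t_i^{-2m})$. Hence

$$\sum_nn^\beta\delta_n^p=O\Big(\sum_it_i^{\,m(p-2\beta)-2}\Big)<\infty.$$

(ii) Choose $m$ with $ma>2$. From $(0,0,z)$, with $|z|\le1/4$, jump to $(0,t^m,z)$ and ascend until $w\ge t/2$. Perform a lifted crossing at scale $t$, and prolong its last descent until $w\le t^m$. Then jump to the $z$-axis, keeping $z$ fixed.

This excursion changes $z$ by at least $1/8$. For some constant $C$, it has at most $Ct^{-2}$ nonzero errors, each of norm at most $Ct^m$. If $\tau=Ct^m$ satisfies $\varphi(\tau)\le\tau^a$, the excursion contributes $O(t^{ma-2})$ to $\sum\varphi(\delta_n)$. It remains to concatenate excursions along a sequence of such scales that tends to $0$ fast enough. □

**Example 4.5.** *Convergence with infinite length.* Take $m=2$ and proceed as in (i), starting from $z=0$. At scale $t_i=2^{-i}$, perform only $k_i:=\lceil2^i/i\rceil$ cycles, all with $s=1$. The total change of $z$ is $O(\sum_{i\ge i_0}k_it_i^2)$, so $|z|\le1/4$ throughout if $i_0$ is large.

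Stage $i$ has $O(k_i)$ nonzero errors, of size $O(t_i^2)$, at times $O(k_it_i^{-2})$. Hence

$$\sum\delta_n<\infty,\qquad\sum n\delta_n^2=O\Big(\sum k_i^2t_i^2\Big)<\infty,$$

and Corollary 3.5 applies. Yet the length of the sequence is at least $\sum k_it_i=\infty$. So Theorem 3.4 cannot be obtained from a bound on the length.

## 5. Sharp error criteria

**Definition 5.1.** A condition on $\delta$ is a *convergence criterion* if, for every $\delta$ satisfying it, every $d$, and every tame weakly convex function on $\mathbb R^d$, all bounded $\delta$-proximal sequences converge.

**Theorem 5.2.**

(i) *Let $\{\omega_n\}$ be positive and nondecreasing. The condition $\sum(\delta_n+\omega_n\delta_n^2)<\infty$ is a convergence criterion if and only if*

$$\liminf_{n\to\infty}\frac{\log\omega_n}{\log n}\ge1.$$

*Otherwise it fails already for a polynomial in three variables restricted to a cube.*

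(ii) *Let $p>0$ and $\beta\in\mathbb R$. The condition $\sum n^\beta\delta_n^p<\infty$ is a convergence criterion if and only if $\beta\ge p/2$ and $\beta>p-1$.*

(iii) *Let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\varphi(0)=0$. The condition $\sum\varphi(\delta_n)<\infty$ is a convergence criterion if and only if, for every $a>0$, $\varphi(\tau)\ge\tau^a$ for all small $\tau>0$.*

*Proof.* (i) Sufficiency is Corollary 3.5(i). Necessity is Theorem 4.2, with $m$ large enough.

(ii) Suppose that $\beta\ge p/2$, $\beta>p-1$ and $\sum n^\beta\delta_n^p<\infty$. Then $\sum\delta_n<\infty$: this follows from $\ell^p\subset\ell^1$ if $p\le1$, and from Hölder's inequality if $p>1$.

Also $\sum n\delta_n^2<\infty$. If $p\le2$, this holds because $\{\sqrt n\,\delta_n\}\in\ell^p\subset\ell^2$. If $p>2$, Hölder's inequality gives

$$\sum n\delta_n^2\le\Big(\sum n^\beta\delta_n^p\Big)^{2/p}\Big(\sum n^{-(2\beta-p)/(p-2)}\Big)^{1-2/p}<\infty.$$

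So Corollary 3.5(i) applies.

Conversely, the case $\beta<p/2$ is Theorem 4.4(i). In the remaining case $p/2\le\beta\le p-1$, and so $p\ge2$. Then $\delta_n:=1/((n+1)\log(n+1))$ satisfies the condition but is not summable. For $f=0$ on $\mathbb R$ and $\lambda_n=1$, a $\delta$-proximal sequence can therefore travel between $0$ and $1$ infinitely often.

(iii) Under the stated lower bounds, $\sum\varphi(\delta_n)<\infty$ forces $\delta_n\to0$, and then $\sum\delta_n^a<\infty$ for every $a>0$. So Corollary 3.5(iii) applies. Necessity is Theorem 4.4(ii). □

**Remark 5.3.** Two questions are not settled here. First, Theorem 5.2 classifies three families of criteria; we do not claim that the condition on $\Theta$ in Theorem 3.4 is necessary for an individual sequence $\delta$. Second, the cluster points in our counterexamples are critical points but not local minimizers. We do not know whether summability alone suffices for a tame weakly convex function when the sequence approaches its set of minimizers.
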